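\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Reference-independent almost global tracking by smooth static feedback without unwinding: a classification up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-matrix controllers on $SO(3)$ can track every reference attitude, however fast, from all initial errors outside one fixed singular set. We ask which other closed manifolds allow this. We consider fully actuated kinematic systems under smooth static feedback that is stable when the target rests and does not unwind, meaning that the follower travels a uniformly bounded distance when the target rests. In dimension at most three, we prove that such a law with a reference-independent singular set exists if and only if the manifold is a homogeneous space of a compact Lie group. On the other manifolds of these dimensions, every such law has an arbitrarily slow target path and an open set of initial states, each of which fails to converge if the target stops at a suitable time. In any dimension, the same failure occurs unless the center of the fundamental group has finite index. On the lens space $L(p,q)$ it occurs, with or without unwinding, unless $q\equiv\pm1 \pmod p$. No Lyapunov function and no regularity of the singular set are assumed. Examples show that the classification fails if unwinding or discontinuous laws are allowed.
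\end{abstract}

\section{Introduction}

Spacecraft, cameras and mechanisms have compact configuration manifolds, on which continuous feedback cannot be globally stabilizing \cite{Bhat}. Tracking controllers for such systems are therefore designed to work outside a negligible singular set. For the attitude of a rigid body, Wei et al.\ \cite{Wei} obtained a particularly strong guarantee. Their asymptotic and finite-time laws succeed whenever the initial error is not a half turn. This condition does not involve the future motion of the target, whose angular velocity may even be unbounded. One test at the initial time thus certifies the follower against everything that the target may do later.

We first recall what is known beyond $SO(3)$. Navigation functions give almost global regulation to a fixed point \cite{Koditschek}, and error functions with transport maps give local tracking on Riemannian manifolds \cite{Bullo}. Almost global tracking on Lie groups was obtained in \cite{Maithripala}. A design for compact manifolds appears in \cite{Nayak}, subject to the solvability of an equation for the input. Welde and Kumar \cite{Welde} treated homogeneous Riemannian manifolds, and asked on which manifolds tracking can be reduced to regulation. All these results give sufficient conditions. Necessary conditions of a topological kind are known for stabilization \cite{Bhat,Jongeneel} and for gradient consensus algorithms \cite{Markdahl}. They do not say whether the guarantee of \cite{Wei} can be reproduced on a given manifold.

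This paper answers that question in dimension at most three, for smooth static kinematic laws that are stable at rest and do not unwind. There are three contributions. First, we show that such a law with a fixed singular set exists exactly on homogeneous spaces. These include the attitudes of a body modulo a finite symmetry group. They exclude the Klein bottle, all hyperbolic surfaces and most lens spaces. Second, for the same class of laws we find an obstruction in every dimension: the center of the fundamental group must have finite index. Third, we find a finer obstruction on spherical three-manifolds, which persists when unwinding is allowed and which is not a homotopy invariant.

The obstructions need much less than a fixed singular set. They apply even if the good initial states may depend on the path of the target, provided that they do not depend on when it stops. They do not exclude a law that tracks each single reference from almost every state.

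The proofs study the basins of a resting target on the universal cover. We show that slow motions of the target must carry the closures of these basins onto each other. Loops then act by conjugation, as in Birman's point-pushing construction \cite{Birman}, and a three-parameter family of paths produces Hopf invariants. The latter step is inspired by Longoni and Salvatore \cite{Longoni}, who distinguished $L(7,1)$ from $L(7,2)$ through their configuration spaces. Since basin boundaries may be wild, we control them with the orbit theorem and the sphere theorem.

Section~\ref{s:prelim} collects the tools, and Section~\ref{s:problem} formulates the problem. Section~\ref{s:main} contains the results and their proofs. Section~\ref{s:examples} shows by examples that two of the assumptions are needed, and Section~\ref{s:conclusion} concludes.

\textbf{Notations.} Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\geq1$, with distance $d$. Its universal cover is $\tM$, with deck group $\Gamma\cong\pi_1(M)$. We call $M$ \emph{homogeneous} if a compact Lie group acts on it smoothly and transitively. The sphere $S^3$ is the group of unit quaternions, and $S^2$ is the unit sphere of the imaginary quaternions $\operatorname{Im}\mathbb H$. We write $T^n$ for the torus and $S^1\tilde\times S^2$ for the quotient of $S^1\times S^2$ by $(z,u)\mapsto(-z,-u)$.

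\section{Preliminaries}\label{s:prelim}

We use the following known results.

\emph{(P1) Orbit theorem} \cite{Sussmann,Stefan}. Given a family of complete smooth vector fields, the orbit of a point is the set reached by concatenating their flows, in both time directions. Each orbit is a connected, injectively immersed submanifold to which the fields are tangent. A smooth map with values in an orbit is smooth as a map into that orbit.

\emph{(P2) Three-manifolds.} Let $n=3$. If $\Gamma$ is finite, then $M$ is diffeomorphic to $S^3/\Gamma$, with $\Gamma\subset SO(4)$ acting freely \cite{MorganTian}. If $M$ is orientable and $\Gamma\cong\Z^m$ with $m\geq1$, then $M$ is $S^1\times S^2$ or $T^3$ \cite{AFW}. If $M$ is covered by $S^1\times S^2$, then it is $S^1\times S^2$, $S^1\tilde\times S^2$, $S^1\times\RP^2$ or $\RP^3\#\RP^3$ \cite{Tollefson}.

\emph{(P3) Schur's theorem} \cite{Robinson}. If the center of a group has finite index, then its commutator subgroup is finite. In particular, such a group is abelian if it is torsion free.

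\emph{(P4) Hopf invariant} \cite{Hatcher}. The Hopf invariant of a map $S^3\to S^2$ depends only on its homotopy class. For the Hopf map $\eta(r)=rir^{-1}$ and any continuous $F:S^2\to S^2$, the invariant of $F\circ\eta$ is $\pm(\deg F)^2$.

\emph{(P5) Green's function} \cite{Aubin}. Let $\vol M=1$. There is a unique $E(x,r)$ with mean zero in $x$ and $\operatorname{div}\nabla_xE=1-\delta_r$. It is smooth off the diagonal, and analytic in $x\neq r$ if the metric is analytic. With $\rho=d(x,r)$ and a constant $c_n>0$,
\[
\nabla_xE=-c_n\rho^{1-n}\big(\nabla_x\rho+o(1)\big)\quad\text{as }\rho\to0 .
\]

\emph{(P6) \L ojasiewicz's theorem} \cite{Loj}. If a function is analytic near a compact set, then the arcs of its gradient trajectories in that set have uniformly bounded length.

Call a proper open subset of $S^3$ \emph{aspherical} if $\pi_2$ vanishes on each of its components.

\begin{lemma}\label{l:asph}
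Let $N,N'$ be proper open subsets of $S^3$.
\begin{enumerate}
\item If $N$ is aspherical, then $\pi_3$ vanishes on each of its components.
\item If $S^3\setminus N$ is connected, then $N$ is aspherical.
\item If $N$ and $N'$ are aspherical and omit a common point, then $N\cap N'$ is aspherical.
\end{enumerate}
\end{lemma}

\begin{proof}
The universal cover of a component of $N$ is a noncompact three-manifold, so its third homology vanishes. The Hurewicz theorem gives 1).

By Alexander's theorem, a smoothly embedded two-sphere in $S^3$ bounds a ball on each side. We claim that $N$ is aspherical if and only if no such sphere in $N$ separates two points of $S^3\setminus N$. A sphere that separates two points is not null-homotopic in their complement, which gives one direction. Conversely, if no sphere separates, then every embedded sphere in $N$ bounds a ball in $N$, and the sphere theorem \cite{Hempel} gives $\pi_2=0$.

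The claim implies 2). In 3), the complements of $N$ and $N'$ both lie on the side of the sphere that contains the common omitted point, so the claim applies again.
\end{proof}

\section{Problem formulation}\label{s:problem}

A follower $x(t)\in M$ is to track a target $r(t)\in M$. A \emph{reference} is a continuous, piecewise smooth curve $r:[0,\infty)\to M$, with no bound on its speed. A static \emph{law} assigns a velocity $k(x,r,v)\in T_xM$ to $x,r\in M$ and $v\in T_rM$. The closed loop is
\begin{equation}\label{e:loop}
\dot x=k(x,r,\dot r).
\end{equation}
Laws are locally Lipschitz unless stated otherwise. The follower \emph{tracks} the reference if $d(x(t),r(t))\to0$. For a resting target the closed loop is
\begin{equation}\label{e:rest}
\dot x=k(x,r,0),\qquad \dot r=0 .
\end{equation}

\begin{definition}
A law is \emph{stable at rest} if the diagonal of $M\times M$ is an asymptotically stable set of \eqref{e:rest}. It \emph{does not unwind} if the solutions of \eqref{e:rest} on $[0,\infty)$ have uniformly bounded length.
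\end{definition}

\begin{definition}
A law has a \emph{fixed singular set} if there is a closed set $K\subset M\times M$, whose slices $\{x:(x,r)\in K\}$ all have measure zero, such that every reference is tracked whenever $(x(0),r(0))\notin K$.
\end{definition}

For example, the Frobenius law of \cite{Wei} on $SO(3)$ is
\[
\dot R_1=R_1\big(R_1^\top R_r-R_r^\top R_1+\omega_r\big),\qquad \dot R_r=R_r\omega_r .
\]
The angle $\theta$ of $R_1^\top R_r$ obeys $\dot\theta=-2\sin\theta$ for every $\omega_r$. This law is smooth, is stable at rest, does not unwind, and has the fixed singular set $\{\theta=\pi\}$.

Our negative results use a weaker property. Let $c:[0,T]\to M$ be a smooth path. An initial state $x(0)$ is \emph{safe} for $c$ if, for every stopping time $s\in[0,T]$, the follower tracks the reference $r(t)=c(\min\{t,s\})$.

\begin{definition}
A law is \emph{interruptible} if there is $\eps>0$ such that, for every smooth path $c$ with $|\dot c|\leq\eps$, the safe initial states are dense in $M$. Such paths are called \emph{slow}.
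\end{definition}

A law with a fixed singular set is interruptible. If a law is not interruptible, then for every $\eps>0$ there are a path of speed at most $\eps$ and a nonempty open set of initial states, each of which fails for some stopping time. Since $M$ is compact, none of the three definitions depends on the metric.

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
Let $n\leq3$. The following are equivalent.
\begin{enumerate}
\item Some smooth law on $M$ is stable at rest, does not unwind, and is interruptible.
\item Some smooth law on $M$ is stable at rest, does not unwind, and has a fixed singular set.
\item $M$ is homogeneous.
\item $M$ is diffeomorphic to one of
\begin{gather*}
S^1,\quad S^2,\quad \RP^2,\quad T^2,\quad T^3,\\
S^1\times S^2,\quad S^1\tilde\times S^2,\quad S^1\times\RP^2,
\end{gather*}
or to the coset space $S^3/H$ of a finite subgroup $H$ of the unit quaternions.
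\end{enumerate}
\end{theorem}

We construct the laws first, then derive the two obstructions, and finally combine them.

\subsection{Homogeneous spaces}

Let a compact Lie group $G$ act transitively on $M$, and give $M$ an invariant metric of volume one. This metric is analytic. Fix an inner product on the Lie algebra of $G$. Let $\xi(r,v)$ be the element of least norm whose infinitesimal action satisfies $\xi(r,v)\cdot r=v$. It is smooth in $(r,v)$ and linear in $v$.

Write $\rho=d(x,r)$. By (P5), we can choose $\delta>0$ so that $3\delta$ is below the injectivity radius and $\langle\nabla_xE,\nabla_x\rho\rangle<0$ for $0<\rho\leq3\delta$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Put
\[
X(x,r)=\chi(\rho)\exp_x^{-1}(r)+(1-\chi(\rho))\nabla_xE(x,r),
\]
and consider the laws
\begin{align}
k_a(x,r,v)&=\xi(r,v)\cdot x+X(x,r),\label{e:ka}\\
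k_f(x,r,v)&=\xi(r,v)\cdot x+X(x,r)/\rho .\label{e:kf}
\end{align}
The second is discontinuous on the diagonal, and its solutions are taken in the sense of Filippov \cite{Filippov}.

\begin{theorem}\label{t:hom}
Let $M$ be homogeneous, of any dimension. The law \eqref{e:ka} is smooth, is stable at rest, does not unwind, and has a fixed singular set $K$. For every reference and every initial pair outside $K$,
\begin{enumerate}
\item the pair stays outside $K$ under both \eqref{e:ka} and \eqref{e:kf};
\item the error decays exponentially under \eqref{e:ka}, and vanishes after a finite time along every solution of \eqref{e:kf}.
\end{enumerate}
\end{theorem}

\begin{proof}
\textsf{Part I: a resting target.} Along $\dot x=X(x,r)$ we have $\dot\rho<0$ for $0<\rho\leq3\delta$, and $\dot\rho=-\rho$ for $\rho\leq\delta$. Hence the diagonal is asymptotically stable, and its basin contains $\{\rho\leq3\delta\}$. Let $K$ be the complement of this basin. It is closed, and it is $G$-invariant because $X$ is equivariant.

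A slice $K_r$ is invariant under the flow of $X(\cdot,r)$ and lies in $\{\rho>3\delta\}$, where $\operatorname{div}X=1$. By Liouville's formula, $e^t\vol K_r\leq1$ for all $t\geq0$. Thus $\vol K_r=0$.

Until a trajectory enters $\{\rho\leq2\delta\}$, it follows the gradient of $E$, and (P6) bounds its length. Afterwards it converges exponentially, with uniform constants. By symmetry the bounds do not depend on $r$, so the law does not unwind.

\textsf{Part II: a moving target.} Let $g(t)\in G$ solve $\dot g=\xi(r,\dot r)g$ with $g(0)$ the identity. Both $r(t)$ and $g(t)r(0)$ solve $\dot z=\xi(r,\dot r)\cdot z$, so they coincide. For $y=g^{-1}x$, the law \eqref{e:ka} gives
\[
\dot y=X(y,r(0)),\qquad d(x(t),r(t))=d(y(t),r(0)).
\]
All claims about \eqref{e:ka} now follow from Part I.

Under \eqref{e:kf}, the point $y$ follows the same trajectory with its speed multiplied by $1/\rho\geq1/\operatorname{diam}M$. It therefore reaches $\{\rho\leq\delta\}$. There $\dot\rho=-1$ whenever $\rho>0$, so every Filippov solution reaches $\rho=0$ and stays there.
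\end{proof}

\begin{remark}
Theorem~\ref{t:hom} is the easy direction, and its ingredients are known. Lifting the reference to the group is the method of \cite{Welde}, which also covers second-order systems and noncompact spaces. That controller depends on the lift. Ours is static because $E$ is invariant under the stabilizer of $r$. Harmonic potentials were used for navigation in \cite{Connolly}, and the volume argument is in the spirit of \cite{Rantzer}.
\end{remark}

\subsection{An obstruction from the fundamental group}

Let $k$ be stable at rest. We lift it to $\tM$, and from now on $x$ and $r$ denote points of $\tM$. The lifted law is unchanged if deck transformations are applied to $x$ and to $(r,v)$ independently.

Let $B(r)\subset\tM$ be the set of states that converge to $r$ under the lifted system \eqref{e:rest}, and let $C(r)$ be its closure. We call $C(r)$ the \emph{cell} of $r$. For $\gamma\in\Gamma$,
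\[
B(\gamma r)=\gamma B(r),\qquad C(\gamma r)=\gamma C(r).
\]
By stability at rest, a solution that comes close enough to $r$ stays within the injectivity radius of $r$ and converges to it. Hence $B(r)$ is connected, and the sets
\[
\mathcal B_\gamma=\{(x,r):x\in B(\gamma r)\},\qquad\gamma\in\Gamma,
\]
are open and pairwise disjoint. Their union consists of the pairs that converge after projection to $M$.

For a path $c:[0,T]\to\tM$, let $\phi_c$ be the map $x(0)\mapsto x(T)$ defined by \eqref{e:loop} with $r=c$. This \emph{transport} is a homeomorphism of $\tM$ that commutes with $\Gamma$.

\begin{lemma}\label{l:cells}
Let $k$ be stable at rest and interruptible. Then $\bigcup_\gamma B(\gamma r)$ is dense for every $r$. For every slow path $c$ from $r$ to $r'$ and every $\gamma\in\Gamma$,
\begin{equation}\label{e:cells}
\phi_c\big(C(\gamma r)\big)=C(\gamma r').
\end{equation}
\end{lemma}

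\begin{proof}
Interruptibility for a constant path gives the first claim. For the second, let $D\subset\tM$ be the dense set of lifts of the states that are safe for the projection of $c$. Let $x(0)\in D$. Since the target may stop at any time $s$, the curve $s\mapsto(x(s),c(s))$ lies in $\bigcup_\gamma\mathcal B_\gamma$. It is connected, so it stays in a single $\mathcal B_\gamma$. Therefore
\[
\phi_c\big(D\cap B(\gamma r)\big)=\phi_c(D)\cap B(\gamma r').
\]
The sets $D$ and $\phi_c(D)$ are dense and the basins are open. Taking closures gives \eqref{e:cells}.
\end{proof}

\begin{theorem}\label{t:center}
Suppose that a locally Lipschitz law on $M$ is stable at rest, does not unwind, and is interruptible. Then the center of $\pi_1(M)$ has finite index.
\end{theorem}

\begin{proof}
Fix $r\in\tM$ and put $C=C(r)$. Since the law does not unwind, $C$ is bounded. Hence its translates $\gamma C$ form a locally finite family, and
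\[
S=\{\gamma\in\Gamma:\gamma C\cap C\neq\emptyset\}
\]
is finite. The union of the translates is closed and dense, so it equals $\tM$.

The set $S$ generates $\Gamma$. Otherwise, the unions of $\gamma C$ over $\gamma\in\langle S\rangle$ and over $\gamma\notin\langle S\rangle$ would split the connected space $\tM$ into two disjoint nonempty closed sets.

Let $\beta\in\Gamma$, and choose a slow path $c$ from $r$ to $\beta r$. By \eqref{e:cells}, $\phi_c(\gamma C)\subset\gamma\beta C$ for all $\gamma$. If $\gamma\in S$, then $\phi_c$ sends a point of $\gamma C\cap C$ into $\gamma\beta C\cap\beta C$. Thus $\beta^{-1}\gamma\beta\in S$.

So $\Gamma$ acts by conjugation on the finite set $S$. The kernel of this action has finite index. It is the center, because $S$ generates $\Gamma$.
\end{proof}

\begin{corollary}\label{c:asph}
Under the assumptions of Theorem~\ref{t:center}, if $\tM$ is contractible, then $M$ is homotopy equivalent to $T^n$.
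\end{corollary}

\begin{proof}
In this case $\Gamma$ is finitely generated and torsion free. By (P3) it is free abelian. Hence $M$ is homotopy equivalent to a torus, which has dimension $n$ by homology with $\Z_2$ coefficients.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{t:center} uses only the inclusion $\subset$ in \eqref{e:cells}, which does not need $\phi_c$ to be invertible. It therefore applies to a compact workspace with boundary, if the closed loop leaves the workspace forward invariant, the target moves in the interior, and stability at rest holds locally uniformly there. A disc with two or more holes has an infinite free fundamental group with trivial center. So, among two or more obstacles in a disc, no locally Lipschitz law that is stable at rest and does not unwind is interruptible.
\end{remark}

\subsection{An obstruction on spherical three-manifolds}

Theorem~\ref{t:center} says nothing when $\Gamma$ is finite. The next result covers this case in dimension three, and it allows unwinding.

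\begin{theorem}\label{t:sphere}
Let $M=S^3/\Gamma$, where the finite group $\Gamma\subset SO(4)$ acts freely. Suppose that a smooth law on $M$ is stable at rest and interruptible. Then $\Gamma$ consists only of left multiplications, or only of right multiplications, by unit quaternions.
\end{theorem}

\begin{proof}
If $|\Gamma|\leq2$, then $\Gamma\subset\{\pm I\}$ and there is nothing to prove. Assume $|\Gamma|\geq3$, and use the round metric. Fix $\beta\in\Gamma\setminus\{\id\}$ and put
\[
Y=\{(x,r)\in S^3\times S^3: x\neq r,\ x\neq\beta r\}.
\]
Parts I--III prove the following claim, and Part IV deduces the theorem from it.

\smallskip
\noindent\emph{Claim. The maps $s_\gamma:S^3\to Y$, $s_\gamma(r)=(\gamma r,r)$, for $\gamma\neq\id,\beta$, are all homotopic.}
\smallskip

\textsf{Part I: cells and walls.} By Lemma~\ref{l:cells}, the finitely many closed connected sets $C(\gamma r)$ cover $S^3$. Define
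\[
O(r)=S^3\setminus\bigcup_{\gamma\neq\id}C(\gamma r),\quad
W(r)=S^3\setminus\bigcup_{\gamma}O(\gamma r).
\]
We have $B(r)\subset O(r)\subset C(r)$. Hence the sets $O(\gamma r)$ are open, connected and pairwise disjoint. The \emph{wall} $W(r)$ is closed, nowhere dense and $\Gamma$-invariant. By \eqref{e:cells}, transport along a slow path from $r$ to $r'$ maps $O(\gamma r)$ onto $O(\gamma r')$ and $W(r)$ onto $W(r')$.

Consider the graph on $\Gamma$ in which two elements are adjacent when their cells meet. It is connected because $S^3$ is. Removing a leaf of a spanning tree leaves it connected. Since $\Gamma$ acts transitively on its vertices, the same holds for the removal of any vertex. Thus $S^3\setminus O(r)$ is connected, and $O(r)$ is aspherical by Lemma~\ref{l:asph}.

Let $o$ be the unit quaternion $1$, and put
\[
Z=S^3\setminus\big(O(o)\cup O(\beta o)\big).
\]
This is the intersection of two closed connected sets whose union is $S^3$. Such an intersection is connected, by the Mayer--Vietoris sequence in \v Cech cohomology and $H^1(S^3)=0$. So $Z$ is connected.

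\textsf{Part II: a ball of paths.} Let $\mathbb B=\{w\in\operatorname{Im}\mathbb H:|w|\leq\pi\}$. For $w\in\mathbb B$, let $\phi_w$ be the transport along the slow path
\[
c_w(t)=\exp(\eps tw/\pi),\qquad 0\leq t\leq\pi/\eps ,
\]
which runs from $o$ to $e^w$. For $y\in S^3$, define the smooth map
\[
m_y:\mathbb B\to S^3\times S^3,\qquad m_y(w)=(\phi_w(y),e^w).
\]
If $y\in Z$, then $\phi_w(y)\notin O(e^w)\cup O(\beta e^w)$, so $m_y$ takes values in $Y$. On $\partial\mathbb B$ we have $e^w=-o$. Let $A_y=\{\phi_w(y):w\in\partial\mathbb B\}$.

We show that, for each $y\in Z$, the set $A_y$ lies in an aspherical open set $N$ that omits $-o$ and $-\beta o$. If $y\in O(\gamma o)$ with $\gamma\neq\id,\beta$, take $N=O(-\gamma o)$. It remains to treat $y\in W(o)$.

On $S^3\times S^3$, consider the smooth vector fields
\[
F_u(x,r)=\big(k(x,r,ur),\,ur\big),\quad u\in\operatorname{Im}\mathbb H,\ |u|\leq\eps .
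\]
Their forward flows are transports along slow paths, so they map walls onto walls. Their backward flows then do the same. Hence the orbit $\Omega$ of $(y,o)$ lies in $\{(x,r):x\in W(r)\}$.

The vectors $ur$ span $T_rS^3$, so by (P1) the projection $(x,r)\mapsto r$ is a submersion on $\Omega$. Its fiber over $-o$ is an injectively immersed submanifold of $S^3$ contained in $W(-o)$. The wall is nowhere dense, so this fiber has dimension at most two. The map $m_y$ takes values in $\Omega$ and, by (P1), is smooth into $\Omega$. Therefore $A_y$ is a compact subset of one component $L$ of the fiber, in the manifold topology of $L$.

Suppose that $L$ were a two-sphere. The action of $\Gamma$ on $x$ alone preserves every $F_u$, so it permutes the orbits. Thus the translates of $L$ are equal or disjoint. The distinct translates cut $S^3$ into regions, whose adjacency graph is a finite tree with one edge for each translate. Each region meets one of the sets $O(-\gamma o)$, and contains it because that set is connected and misses the wall. So $\Gamma$ acts transitively on the vertices of the tree. Every vertex is then a leaf, and the tree is a single edge. Consequently $\Gamma$ preserves $L$ and acts freely on it. The Euler characteristic forces $|\Gamma|\leq2$, a contradiction.

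Also, $L$ is not a projective plane, since $\RP^2$ does not embed in $S^3$. Choose a connected, relatively compact open subset $P$ of $L$ that contains $A_y$. It is an embedded submanifold of $S^3$, of dimension at most two, and is neither $S^2$ nor $\RP^2$. Hence $\pi_2(P)=0$. A tubular neighborhood of $P$ in $S^3\setminus\{-o,-\beta o\}$ is the required $N$.

\textsf{Part III: a locally constant homotopy class.} Let $y\in Z$, and let $N$ be as in Part II. Since $\pi_2(N)=0$, the restriction of $m_y$ to $\partial\mathbb B$ extends to a map of a second ball into $N\times\{-o\}$. Gluing the two balls gives a map from a three-sphere into $Y$. We orient this sphere so that its projection to the $r$ factor has degree one. Let $J(y)$ be the free homotopy class of the glued map.

For a fixed $N$, any two extensions are homotopic relative to the boundary, because $\pi_3(N)=0$. Given a second choice $N'$, the set $N\cap N'$ is aspherical by Lemma~\ref{l:asph}, so one extension serves for both. Thus $J(y)$ is well defined.

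For $y'$ in a small ball of $S^3$ around $y$, compactness gives $m_{y'}(\mathbb B)\subset Y$ and $A_{y'}\subset N$. A path from $y$ to $y'$ in this ball then gives a homotopy of the glued maps. So $J$ is locally constant on $Z$. Since $Z$ is connected, $J$ is constant.

Now let $\gamma\neq\id,\beta$, and take $y=\gamma o$ and $N=O(-\gamma o)$. Both the glued map and $s_\gamma$ take values in
\[
\mathcal O=\{(x,r):x\in O(\gamma r)\}\subset Y .
\]
This set is a fiber bundle over the $r$ factor. Indeed, transport along the paths $t\mapsto c_w(t)r_0$, with $|w|<\pi$, trivializes it over $S^3\setminus\{-r_0\}$. The fiber is connected and has $\pi_3=0$. Hence $\mathcal O$ is connected and $\pi_3(\mathcal O)\to\pi_3(S^3)$ is injective. Both maps project with degree one, so they are homotopic. Thus $J(\gamma o)$ is the class of $s_\gamma$, and the claim follows.

\textsf{Part IV: Hopf invariants.} Consider a cyclic subgroup of $\Gamma$ of order $p\geq3$. The claim is preserved by conjugation in $SO(4)$. Since the action is free, we may therefore assume that a generator is
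\[
\gamma(z_1+z_2j)=\zeta z_1+\zeta^qz_2j,\qquad \zeta=e^{2\pi i/p},
\]
with $q$ prime to $p$. Equivalently, $\gamma r=e^{ia}re^{ib}$, where $a+b=2\pi/p$ and $a-b=2\pi q/p$. With $u=\eta(r)=rir^{-1}$,
\[
(\gamma^mr)r^{-1}=e^{ima}e^{mbu}=:g_m(u).
\]
For each $u\in S^2$, the points $g_0(u)=1,g_1(u),\dots,g_{p-1}(u)$ are distinct. Moreover, $g_m(i)=\zeta^m$ and $g_m(-i)=\zeta^{qm}$.

Let $\Sigma(g)=-\operatorname{Im}g/(1-\operatorname{Re}g)$ be stereographic projection from $1$. It satisfies $\Sigma(e^{i\theta})=-i\cot(\theta/2)$, which moves increasingly along the $i$ axis for $0<\theta<2\pi$. Fix $l\in\{1,\dots,p-1\}$, take $\beta=\gamma^l$, and define $f:Y\to S^2$ by
\[
f(x,r)=\frac{\Sigma(xr^{-1})-\Sigma((\beta r)r^{-1})}{|\Sigma(xr^{-1})-\Sigma((\beta r)r^{-1})|}.
\]
For $m\in\{1,\dots,p-1\}\setminus\{l\}$ we have $f\circ s_{\gamma^m}=F_{lm}\circ\eta$, where $F_{lm}(u)$ is the unit vector in the direction of $\Sigma(g_m(u))-\Sigma(g_l(u))$. Writing $[\,\cdot\,]$ for the residue in $\{1,\dots,p-1\}$,
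\begin{align*}
F_{lm}(i)&=\sgn(m-l)\,i,\\
F_{lm}(-i)&=\sgn([qm]-[ql])\,i .
\end{align*}

The map $F_{lm}$ commutes with conjugation by $e^{it}$, that is, with rotations about the $i$ axis. Let $h$ be the height along this axis and $\varphi$ the longitude. The height of $F_{lm}(u)$ is then a function $H(h)$, and the area form $dh\wedge d\varphi$ pulls back to $dH\wedge d\varphi$. Integration gives
\[
\deg F_{lm}=\tfrac12\big(\sgn(m-l)-\sgn([qm]-[ql])\big).
\]
By (P4), the Hopf invariant of $f\circ s_{\gamma^m}$ is zero if the permutation $m\mapsto[qm]$ preserves the order of the pair $\{l,m\}$, and is $\pm1$ if it reverses that order.

By the claim, all pairs containing a given $l$ behave alike. Any two pairs are linked by a chain of overlapping pairs, so all pairs behave alike. The permutation is therefore increasing or decreasing, which means $q\equiv\pm1\pmod p$. For $q=1$ we have $b=0$, and $\gamma$ is a left multiplication. For $q=-1$ we have $a=0$, and $\gamma$ is a right multiplication.

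The left multiplications and the right multiplications are normal subgroups of $SO(4)$, and both contain $\pm I$. We have shown that each element of $\Gamma$ lies in one of them. A group is not the union of two proper subgroups, so $\Gamma$ lies in one of them.
\end{proof}

The last step is the three-dimensional case of the description of homogeneous space forms by Clifford translations \cite{Wolf}.

\begin{corollary}
The lens space $L(p,q)$ carries a smooth law that is stable at rest and interruptible if and only if $q\equiv\pm1\pmod p$. In particular, $L(7,1)$ carries one and $L(7,2)$ does not, although they are homotopy equivalent.
\end{corollary}

\begin{proof}
Necessity is Part IV above, the case $p\leq2$ being trivial. If $q\equiv\pm1$, multiplication on the other side commutes with $\Gamma$ and acts transitively. So Theorem~\ref{t:hom} applies.
\end{proof}

\subsection{The classification}

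\begin{proof}[Proof of Theorem~\ref{t:main}]
Each manifold in 4) is homogeneous, under a torus, $SO(3)$, $S^1\times SO(3)$ or $S^3$. Theorem~\ref{t:hom} shows that 3) implies 2), and clearly 2) implies 1). It remains to show that 1) implies 4).

For $n=1$, $M$ is a circle. For $n=2$, either $M$ is $S^2$ or $\RP^2$, or $\tM$ is contractible. In the latter case $M$ is $T^2$ by Corollary~\ref{c:asph}.

Let $n=3$. If $\Gamma$ is finite, then (P2) and Theorem~\ref{t:sphere} show that $M$ is a coset space $S^3/H$. Left and right coset spaces are diffeomorphic by inversion.

If $\Gamma$ is infinite, then by Theorem~\ref{t:center} it has a finitely generated abelian subgroup of finite index. Thus $M$ has a finite orientable cover with fundamental group $\Z^m$, $m\geq1$. By (P2), this cover is $T^3$ or $S^1\times S^2$. In the first case, Corollary~\ref{c:asph} shows that $M$ is homotopy equivalent to $T^3$, and (P2) gives $M=T^3$. In the second case, $M$ is one of the four manifolds listed in (P2). Among them, $\RP^3\#\RP^3$ has an infinite dihedral fundamental group, whose center is trivial. Theorem~\ref{t:center} excludes it, and the other three appear in 4).
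\end{proof}

\section{Examples}\label{s:examples}

\subsection{Discontinuous laws escape both obstructions}

The geodesic and Frobenius laws of \cite{Wei} have the same singular set on $SO(3)$, but only the geodesic laws jump across it. This difference becomes decisive on other manifolds.

Let $M$ have constant curvature and $\Gamma\neq\{\id\}$. This includes the Klein bottle, hyperbolic surfaces and all lens spaces with $p\geq2$. Off the diagonal and the cut locus, use
\[
k(x,r,v)=-(1+\Lambda|v|)\,\nabla_xd(x,r),\qquad \Lambda\geq1,
\]
and take Filippov solutions. On $\tM$, being off the cut locus means that $x$ has a unique nearest lift $r$ of the target.

Consider a point at which two lifts $r$ and $\gamma r$ are both nearest. The unit vectors from $x$ toward them are distinct. By compactness, their angle exceeds a fixed $\alpha>0$ at and near all such points. There, while $r$ is the unique nearest lift,
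\[
\tfrac{d}{dt}\big(d(x,\gamma r)-d(x,r)\big)\geq(1+\Lambda|v|)(1-\cos\alpha)-2|v| .
\]
This is positive if $\Lambda\geq2/(1-\cos\alpha)$. A solution that starts off the cut locus therefore never reaches it. Moreover, $\frac{d}{dt}d(x,r)\leq-1$ while $x\neq r$, so the target is caught in time at most $\operatorname{diam}M$. The law does not unwind, and the cut locus is a fixed singular set.

\subsection{Unwinding escapes the first obstruction}

Let $M$ be a principal circle bundle over $T^2=\R^2/2\pi\Z^2$ with nonzero Euler number. Its fundamental group is torsion free and nonabelian, so by (P3) its center has infinite index. We construct a smooth law on $M$ that is stable at rest and has a fixed singular set.

Fix a connection. Let $z\in T^2$ be the difference between the base points of $x$ and $r$, and let $Q=(-\pi,\pi)^2$. For $z\in Q$, transport $r$ horizontally along the segment with displacement $z$, and let $\psi\in\R/2\pi\Z$ be the phase of $x$ relative to the result. A velocity of $x$ is specified by $\dot z$ and by its vertical component $w$. Then
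\[
\dot\psi=w+\ell_1(v)+\ell_2(\dot z),
\]
where the linear forms $\ell_1,\ell_2$ depend smoothly on $(z,r)\in\overline Q\times M$. Define
\begin{gather*}
P=\cos^2(z_1/2)\cos^2(z_2/2),\qquad s=(\sin z_1,\sin z_2),\\
h=\exp(1/P)-\exp(1),\qquad \vartheta=\psi-h,\\
V=-\frac{P\exp(-1/P)}{2-\cos z_1-\cos z_2}\,s .
\end{gather*}
The field $V$ satisfies $dh(V)=-1$ on $Q\setminus\{0\}$, and vanishes to infinite order on $\{P=0\}$.

On $Q$, define an inner law by $\dot z=-s$, with $w$ chosen so that $\dot\vartheta=-\sin\vartheta$. Next, let $\kappa=1+\Lambda(1+|v|^2)$, where $|\ell_1(v)|\leq\Lambda|v|$. On a strip $\{P<P_0\}$ where $|\ell_2(V)|\leq1/2$, define an outer law by
\[
w=-\kappa,\qquad \dot z=\lambda V,\qquad
\lambda=\frac{\kappa-\ell_1(v)}{1+\ell_2(V)}\geq\frac23 .
\]
It gives $\dot\vartheta=0$ where $P>0$. The factor $\lambda$ may jump across $\{P=0\}$, but its derivatives are locally bounded and $V$ is flat there. So the outer law is smooth.

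Combine the two laws with weights $\chi(z)$ and $1-\chi(z)$, where $\chi$ is a smooth cutoff with compact support in $Q$ that equals $1$ on $\{P\geq P_0/2\}$. The result is a smooth law on $M$. For $z\in Q$ it gives
\[
\dot z=-\mu s,\qquad \dot\vartheta=-\chi(z)\sin\vartheta ,
\]
where $\mu$ has a positive lower bound on each compact subset of $Q$, independent of the reference. Hence $z\to0$, and then $\vartheta\to0$ unless $\vartheta(0)=\pi$. The law is stable at rest, and
\[
K=\{P=0\}\cup\{P>0,\ \vartheta=\pi\}
\]
is a fixed singular set. The law unwinds, as Theorem~\ref{t:center} requires: the follower circles the fiber arbitrarily often when $z(0)$ is close to $\partial Q$.

\section{Conclusion}\label{s:conclusion}

For smooth static kinematic laws that are stable at rest and do not unwind, a singular set independent of the reference is possible on a closed manifold of dimension at most three exactly when the manifold is homogeneous. On the other manifolds of these dimensions, even independence from the stopping time of a slow target is impossible. For the same class of laws in higher dimensions, homogeneity is sufficient and a center of finite index in the fundamental group is necessary. A classification between these two conditions remains open, notably for simply connected manifolds. We also do not know whether unwinding can help on the Klein bottle or on hyperbolic surfaces.

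\end{document}
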